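# Learned Transformations Need Exponential Width to Beat the ℓ1 Sampling Threshold for Exact Recovery in a Generic Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu [1] forecasts a time series by minimizing the convolution nuclear norm of a learned linear transform with $q$ rows. That work leaves open whether highly overcomplete transformations reduce the number $n$ of observations needed. We answer this question for exact recovery of length-$m$ series with $r$ nonzero coefficients in a Haar-random orthonormal basis, where $\log^{26}m\le r\le m/C_\varepsilon$.

If $n\le(2-\varepsilon)r\log(m/r)$, then with high probability every transformation with $q\le\exp(c_\varepsilon r)$ fails, for every kernel size, on at least a fraction $m^{-3}$ of the supports. Failing on a support means missing some series with that support. The transformation need not be orthonormal. It may depend on the basis and on the sampling set, but not on the target. The constant 2 is sharp, since at $n\ge(2+\varepsilon)r\log(m/r)$ plain $\ell_1$ minimization fails on at most a fraction $e^{-r}$. With $\exp(O(r\log(m/r)))$ rows, $2r$ observations suffice.

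The lower bound also covers every analysis $\ell_1$ and group Lasso penalty of the same width. For Fourier-type bases with random sampling, it holds up to width $\exp(c_\varepsilon r/\log^4m)$. Finally, we construct a basis for which forecasting is well conditioned, yet exact recovery of all $r$-sparse series needs width $\exp(cr)$ however long the history is.

**Index Terms:** compressed sensing, time series forecasting, convolution nuclear norm, overcomplete dictionary learning, coherence, lower bounds.

## 1 Introduction

Predicting the last $h$ entries of a series $y\in\mathbb R^m$ is a completion problem with sampling set $\Omega=\{1,\dots,m-h\}$. Liu and Zhang [2] approached it by Convolution Nuclear Norm Minimization (CNNM). Liu [1] inserted a learned matrix $A\in\mathbb R^{q\times m}$ and obtained Learning-Based CNNM (LbCNNM):

$$\min_{y'\in\mathbb R^m}\ \|\mathcal A_k(Ay')\|_*,\quad\text{s.t.}\quad \mathcal P_\Omega(y'-y)=0. \tag{1}$$

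Here $\mathcal A_k(\cdot)$ is the $q\times k$ circular convolution matrix, and $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. We call $q$ the *width*. A later variant learns convolution eigenvectors instead [3].

The method of [1] learns an orthonormal transformation that makes the data sparse, and builds from it a matrix $A$ of width $2m$. That paper suggests that widths $q\gg m$ could do better, and identifies coherence as the obstacle. To measure what width can achieve, we grant the learner an exact sparsifying basis and unlimited training time.

**Problem 1.1 (Completion of Sparsely Represented Series).** An orthogonal matrix $B\in\mathbb R^{m\times m}$, a sparsity level $r$ and a sampling set $\Omega$ of size $n$ are given. A support $S\subset\{1,\dots,m\}$ is *recovered* if every $y$ with $\mathrm{supp}(By)\subset S$ is the unique minimizer of (1). Choose $A$ and $k$ so that all, or nearly all, supports of size $r$ are recovered.

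In the language of [1], the targets form the generalizable space $\mathcal S_r(B^T)$. One admissible choice of $A$ turns (1) into $\ell_1$ minimization of $By$. For generic $B$ and $r\ll m$, this needs about $2r\log(m/r)$ observations [4], [5], although $2r$ observations determine the target.

In forecasting, $\Omega$ is known before training, so $A$ can be fitted to the measurements themselves. This freedom is substantial: a sufficiently wide $A$ does reach $2r$ (Theorem 3.2). It also places Problem 1.1 outside the lower bounds that we know of.

- Kelner, Koehler, Meka and Rohatgi [6], [7] prove lower bounds for $\ell_1$ minimization with rectangular preconditioners. This is the closest earlier work. Their preconditioner may depend on a specially constructed covariance, but not on the sampled measurement matrix.
- Other bounds concern coordinate-separable penalties [8], or convex penalties chosen independently of the measurement matrix [9], [10].
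- Overlap-gap and low-degree analyses [11], [12] give evidence that sparse regression is hard below the order $r\log(m/r)$. They do not address the programs considered here.

The contributions of this paper are as follows.

- For a generic basis and $\log^{26}m\le r=o(m)$, we determine the number of observations needed to fail on less than a fraction $m^{-3}$ of the supports. It is $(2+o(1))r\log(m/r)$ for every width budget between $2m+1$ and $\exp(o(r))$.
- The lower bound is unconditional and follows from deterministic coherence conditions. It covers all kernel sizes, non-orthonormal transformations, and all analysis $\ell_1$ and group Lasso penalties within the width budget.
- We give a well-conditioned forecasting problem for which exact recovery of all $r$-sparse series needs exponential width, even at sampling rates arbitrarily close to 1.

Section 2 fixes notation. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

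## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

We write $[m]=\{1,\dots,m\}$, and $e_i$ for the standard basis vectors. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the operator and nuclear norms. A vector is $s$-sparse if it has at most $s$ nonzero entries. Moduli, products, powers and maxima of vectors are taken entrywise. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

We work with the coefficients $x=By$ and put

$$P=B\mathcal P_\Omega B^T,\qquad K=\ker P.$$

Thus $P$ is an orthogonal projection of rank $n$, and the feasible set of (1) becomes $x+K$.

### 2.2 Convolution Matrices and Diagonal Nuclear Seminorms

**Definition 2.1.** A *diagonal nuclear seminorm of width $q$* is a function

$$N(x)=\|\mathrm{diag}(Dx)\,W\|_*,\qquad x\in\mathbb R^m,$$

with arbitrary $D\in\mathbb C^{q\times m}$ and $W\in\mathbb C^{q\times k}$. The rows of $D$ are called the rows of $N$. We say that $N$ *recovers* $S$ if every $x$ supported in $S$ is the unique minimizer of $N$ on $x+K$.

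Let $F$ be the unitary Fourier matrix. Since $F$ diagonalizes circular shifts, $F\mathcal A_k(v)=\mathrm{diag}(Fv)W$ for a Vandermonde matrix $W$. So the objective of (1) has this form for every $A$ and $k$, with $D=FAB^T$.

The choice $W=I$ gives $\|Dx\|_1$. Taking standard basis vectors as the rows of $W$ gives every sum $\sum_g\|D_gx\|_2$ with $q$ rows in total. The case $D=I$ is the trace Lasso [13].

Conversely, let $D\in\mathbb R^{p\times m}$ and $q=2p+1$, and define

$$(Ay)_t=\sqrt{2/q}\,\sum_{j=1}^p(DBy)_j\cos(2\pi jt/q).\quad\text{Then}\quad\|\mathcal A_q(Ay)\|_*=\sqrt{2q}\,\|DBy\|_1. \tag{2}$$

This $A$ is orthonormal whenever $D$ is.

Let $W_j$ be the rows of $W$, and put

$$\Phi(v)=\|\mathrm{diag}(v)W\|_*=\mathrm{tr}\Big(\sum_j|v_j|^2W_j^*W_j\Big)^{1/2}.$$

The seminorm $\Phi$ depends only on $|v|$ and is nondecreasing in each $|v_j|$. It is concave in $|v|^2$, because the trace of the square root is concave. Jensen's inequality therefore gives, for any random vector $v$,

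$$\Phi(\mathbb E|v|)\le\mathbb E\,\Phi(v)\le\Phi\big((\mathbb E|v|^2)^{1/2}\big). \tag{3}$$

### 2.3 Coherence

Given $\varepsilon,\delta\in(0,1)$ and $\mu\ge1$, we use three conditions on $P$.

- **(C1)** $P_{ii}\le(2-\varepsilon)\,r\log(m/r)/m$ for all $i$.
- **(C2)** $|P_{ij}|\le\mu\sqrt{r\log(m/r)}/m$ for all $i\ne j$.
- **(C3)** $\|Pd\|_2\le10^{-7}\varepsilon^2\|d\|_2$ for all $\delta m$-sparse $d$.

Since $\mathrm{tr}\,P=n$, condition (C1) is a coordinatewise form of $n\le(2-\varepsilon)r\log(m/r)$. Condition (C2) bounds the mutual coherence. Condition (C3) says that a vector with at most $\delta m$ nonzero coefficients has little of its energy in the observed entries.

## 3 Analyses and Main Results

### 3.1 Failure Conditions of LbCNNM

The main theorem is deterministic.

**Theorem 3.1 (Incoherent Bases).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Suppose that (C1)–(C3) hold and that $\mu^{12}\log^{19}m\le r\le m/C_\varepsilon$. Then every diagonal nuclear seminorm of width

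$$q\le\tfrac12\exp(\varepsilon\delta r/5)$$

fails to recover at least a fraction $m^{-3}$ of the supports of size $r$.

### 3.2 The Sampling Threshold

**Theorem 3.2 (Generic Bases).** For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $\log^{26}m\le r\le m/C_\varepsilon$. Fix any $\Omega$ of size $n$, and draw $B$ from the Haar measure. With probability at least $1-1/m$:

1. If $n\le(2-\varepsilon)r\log(m/r)$, every diagonal nuclear seminorm of width $q\le\exp(c_\varepsilon r)$ fails on at least a fraction $m^{-3}$ of the supports of size $r$.
2. If $n\ge(2+\varepsilon)r\log(m/r)$, program (1) with a suitable orthonormal $A$ and $k=q=2m+1$ fails on at most a fraction $e^{-r}$ of them.
3. If $n\ge2r$, program (1) recovers all of them for some $A$, not necessarily orthonormal, with $k=q\le5m^2\binom mr^2$.

Part 1 holds for all seminorms simultaneously, so $A$ and $k$ may be chosen after seeing $B$ and $\Omega$. The forecasting pattern $\Omega=[n]$ is included.

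The next result covers the Hartley basis, a real form of the Fourier basis. A series with $r$ nonzero Hartley coefficients has convolution rank at most $2r$.

**Theorem 3.3 (Fourier-Type Bases).** For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $\log^{26}m\le r\le m/C_\varepsilon$, and let $B$ be orthogonal with $|B_{ij}|\le\sqrt{2/m}$. Let $\Omega$ be uniformly random of size $n\le(2-\varepsilon)r\log(m/r)$. With probability at least $1-1/m$, every diagonal nuclear seminorm of width $q\le\exp(c_\varepsilon r/\log^4m)$ fails on at least a fraction $m^{-3}$ of the supports of size $r$.

### 3.3 Coherence Issue

For an unfavorable basis, the gap between identifiability and recovery can be much larger than a logarithm.

**Theorem 3.4 (Coherent Bases).** For all $r\ge C$ and $m\ge8r$, there are a horizon $h\le r$ and an orthogonal $B$ such that, with $\Omega=[m-h]$:

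1. $\|y\|_2\le C\|\mathcal P_\Omega y\|_2$ whenever $By$ is $2r$-sparse;
2. every diagonal nuclear seminorm that recovers all supports of size $r$ has width at least $\exp(cr)$.

By part 1, exhaustive search forecasts these series with bounded noise amplification. The obstruction in part 2 therefore comes from the form of the convex program.

### 3.4 Discussions

**On the proof.** A large component on a few random coordinates makes the objective locally linear in all of its dense rows. Only sparse rows then matter for a second, much smaller component. Against sparse rows, we construct one random competitor that has the same observations as the second component and a smaller expected seminorm, whatever those rows are.

Hitting dense rows with a random sparse signal, and using signals with two scales, are ideas found in [6], [7]. Section 4.2 uses standard decoupling and a marginal-gain argument resembling correlation-gap bounds [14]. Section 4.3 uses a likelihood ratio with a damped upper tail, in the spirit of the truncated second moment method.

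**On the scope.** The theorems concern exact recovery with arbitrary amplitudes. They do not exclude gains in approximate recovery, or under a known amplitude distribution. They also require one transformation to serve many targets. If training reveals the target's support, or if $A$ depends on the target's observed values, as with the pseudo-samples of [1], the lower bounds do not apply. The Fourier basis with consecutive samples is too coherent for Theorem 3.1.

**On what remains open.** We do not know whether the failing fraction $m^{-3}$ can be raised to $1-o(1)$. The exponents in parts 1 and 3 of Theorem 3.2 differ by a factor of order $\log(m/r)$. The powers of $\log m$ have not been optimized.

## 4 Mathematical Proofs

### 4.1 Removing the Dense Rows

**Lemma 4.1.** Let $N$ be a diagonal nuclear seminorm, let $K\ne\{0\}$, and let $S_0\subset[m]$. There is a diagonal nuclear seminorm $N_0$, whose nonzero rows are rows of $N$ that vanish on $S_0$, such that:

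1. if $N$ recovers $S_0\cup\mathrm{supp}(x)$, then $N_0(x)\le N_0(x+a)$ for all $a\in K$;
2. if $N_0\equiv0$, then $N$ fails to recover $S_0\cup\{i\}$ for some $i$.

*Proof.* Write $M(x)=\mathrm{diag}(Dx)W$. Call a row *active* if it does not vanish on $S_0$. Choose a generic $x_0$ supported in $S_0$, so that $(Dx_0)_j\ne0$ exactly for the active rows. Let $M(x_0)=U\Sigma V^*$ be a skinny singular value decomposition, and put

$$\Pi=I-VV^*,\qquad N_0(x)=\|M(x)\Pi\|_*.$$

Since $M(x_0)\Pi=0$, we have $W_j\Pi=0$ for every active $j$. The active rows can therefore be replaced by zero in $N_0$.

The columns of $U$ are supported on the active rows, so $U^*M(x)\Pi=0$. The directional derivative of the nuclear norm at $U\Sigma V^*$ along $E$ is $\mathrm{Re}\langle UV^*,E\rangle+\|(I-UU^*)E\Pi\|_*$ (see [15]). Hence, for a linear functional $\ell$,

$$N(x_0+tx)=N(x_0)+t\,(\ell(x)+N_0(x))+o(t),\qquad t\downarrow0.$$

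Under the hypothesis of part 1, $N(x_0\pm t(x+a))\ge N(x_0\pm tx)$. This gives $\pm\ell(a)+N_0(x+a)\ge N_0(x)$. Adding the two inequalities proves part 1.

For part 2, suppose $N_0\equiv0$, so that $N(x)=\|M(x)V\|_*$. If $M(x_0)=0$, then $N\equiv0$ and nothing is recovered. Otherwise $M(x_0)V=U\Sigma$ has full column rank, and $N$ is smooth near $x_0$.

Assume that every $S_0\cup\{i\}$ is recovered, and fix a nonzero $a\in K$. Then $\langle\nabla N(x_0+te_i),a\rangle=0$ for all $i$ and all small $t$. So $\nabla^2N(x_0)a=0$, and

$$N(x_0+ta)=N(x_0)+O(t^3).$$

Put $E=M(a)V$. For every skew-Hermitian $Z$,

$$N(x_0+ta)\ge\mathrm{Re}\,\mathrm{tr}\big(U^*e^{-tZ}(U\Sigma+tE)\big),$$

with equality at $t=0$. On the right, the coefficient of $t$ must vanish and that of $t^2$ must be nonpositive:

$$-\mathrm{Re}\,\mathrm{tr}(U^*ZE)+\tfrac12\mathrm{Re}\,\mathrm{tr}(U^*Z^2U\Sigma)\le0.$$

Scaling $Z$ by small numbers of both signs gives $\mathrm{Re}\,\mathrm{tr}(ZEU^*)=0$. Thus $EU^*$ is Hermitian. It follows that $E=U(U^*E)$ with $U^*E$ Hermitian. For small $t$, the function $N(x_0+ta)=\mathrm{tr}(\Sigma+tU^*E)$ is then affine. So $x_0$ is not a unique minimizer, a contradiction. ∎

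### 4.2 A Comparison Inequality

In this subsection and the next, $\alpha=r/m$ and

$$x=\sum_{t=1}^r s_t\,e_{i_t}, \tag{4}$$

where the indices $i_t\in[m]$ and signs $s_t\in\{\pm1\}$ are independent and uniform. Note that $\mathbb E\,xx^T=\alpha I$.

**Lemma 4.2.** Let $1/2\le\beta\le1$ and $0<\gamma\le12^{-4}$. Let $z\in\mathbb R^m$ be a random vector such that

$$\mathbb E|z_i|\le\beta\alpha\ \text{ for all } i,\qquad \mathbb E|\langle d,z\rangle|^2\le\gamma\alpha\|d\|_2^2\ \text{ for all $\delta m$-sparse } d. \tag{5}$$

Then every diagonal nuclear seminorm $N$ with $\delta m$-sparse rows satisfies

$$\mathbb EN(z)\le(\beta+15\gamma^{1/4})\,\mathbb EN(x).$$

*Proof.* Since $z$ is real, (5) extends from real to complex $d$. Put $\theta=\sqrt\gamma$ and $p=\lfloor\theta/\alpha\rfloor$. Split $D=D'+D''$, where $D'$ keeps the $p$ entries of largest modulus in each row.

*Step 1: the small entries.* Consider a row $d=d'+d''$ with $\kappa=\|d''\|_\infty>0$. Let $\tilde d$ be $d$ with its moduli capped at $\kappa$. At least $p+1$ entries of $\tilde d$ have modulus $\kappa$. Hence

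$$\nu:=\mathbb E|\tilde dx|^2=\alpha\|\tilde d\|_2^2\ge\max\big(\theta\kappa^2,\ \alpha\|d''\|_2^2\big).$$

By independence, $\mathbb E|\tilde dx|^4\le3\nu^2+\kappa^2\nu\le4\nu^2/\theta$. The contraction principle for random signs and Hölder's inequality give

$$\mathbb E|dx|\ge\mathbb E|\tilde dx|\ge\frac{\nu^{3/2}}{(\mathbb E|\tilde dx|^4)^{1/2}}\ge\tfrac12\sqrt{\theta\alpha}\,\|d''\|_2.$$

By (5), $(\mathbb E|d''z|^2)^{1/2}\le2\sqrt{\gamma/\theta}\;\mathbb E|dx|$ for every row. Both halves of (3) now yield

$$\mathbb E\Phi(D''z)\le2\gamma^{1/4}\,\mathbb EN(x). \tag{6}$$

*Step 2: the large entries rarely collide.* Let $v_t=|D'e_{i_t}|$, and let $\chi_t$ be the indicator vector of its support. Entrywise,

$$\sum_tv_t\le\max_tv_t+\sum_{t\ne t'}v_t\chi_{t'}.$$

Averaging over the signs only, we have $\max_tv_t\le\mathbb E_s|Dx|$. So $\mathbb E\Phi(\max_tv_t)\le\mathbb EN(x)$ by (3).

For a uniformly random subset $T\subset[r]$, the double sum equals

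$$4\,\mathbb E_T\Big(\sum_{t\in T}v_t\Big)\Big(\sum_{t'\notin T}\chi_{t'}\Big).$$

Given $T$, the two factors are independent. Each entry of the second is binomial with mean at most $rp/m\le\theta$, and so has second moment at most $2\theta$.

Put $H=\mathbb E\Phi(\sum_tv_t)$. Use convexity in $T$, and apply the upper bound in (3) to the second factor. This gives $H\le\mathbb EN(x)+4\sqrt{2\theta}\,H$, and hence

$$H\le(1-6\gamma^{1/4})^{-1}\,\mathbb EN(x). \tag{7}$$

*Step 3: marginal gains.* Let $M_i=\mathrm{diag}(D'e_i)W$. Let $F_l$ be the expected nuclear norm of the vertical stack of $M_{i_1},\dots,M_{i_l}$, for independent uniform indices. Then

$$F_r=\mathbb E\Phi\Big(\big(\textstyle\sum_tv_t^2\big)^{1/2}\Big)\le H.$$

Take a stack of $r+1$ blocks and zero out one block at a time. The resulting matrices sum to $r$ times the stack. The triangle inequality gives $rF_{r+1}\le(r+1)F_r$, that is,

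$$r(F_{r+1}-F_r)\le F_r. \tag{8}$$

Let $\Gamma(z)$ be the polar factor of $\sum_iz_iM_i$. Let $\Delta_i$ be the coordinate projection onto the rows $j$ with $D'_{ji}\ne0$, and put

$$X_i=\frac{\Delta_i\,\mathbb E[z_i\Gamma(z)]}{\beta\alpha}.$$

Then $\|X_i\|\le1$ by (5). Since $M_i=\Delta_iM_i$,

$$\mathbb E\Phi(D'z)=\beta\alpha\sum_i\mathrm{Re}\langle X_i,M_i\rangle. \tag{9}$$

By duality, (5) implies $\sum_{i\in\Lambda}|\mathbb E z_if|^2\le\gamma\alpha\,\mathbb E|f|^2$ for every scalar random variable $f$ and every set $\Lambda$ of size at most $\delta m$. Fix $u\in\mathbb C^k$. Apply this inequality to $f=(\Gamma(z)u)_j$, with $\Lambda$ the support of row $j$ of $D'$, and sum over $j$. We obtain

$$\alpha\sum_iX_i^*X_i\preceq(\gamma/\beta^2)\,I. \tag{10}$$

Let $Y=(\sum_{t\le r}M_{i_t}^*M_{i_t})^{1/2}$. Appending $M_i$ to the stack of $r$ blocks gives a matrix with the same nuclear norm as $[Y;M_i]$. Test the latter against the isometry $[(I-X_i^*X_i)^{1/2};X_i]$, and use $(I-X_i^*X_i)^{1/2}\succeq I-X_i^*X_i$. This gives

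$$\|[Y;M_i]\|_*-\mathrm{tr}\,Y\ge\mathrm{Re}\langle X_i,M_i\rangle-\mathrm{tr}(X_i^*X_iY).$$

Multiply by $\alpha$, sum over $i$, and take expectations. The left side becomes $r(F_{r+1}-F_r)$. By (8)–(10),

$$\mathbb E\Phi(D'z)\le(\beta+\gamma/\beta)F_r.$$

Together with (6) and (7), this bounds $\mathbb EN(z)$ by $\mathbb EN(x)$ times

$$\frac{\beta+2\gamma}{1-6\gamma^{1/4}}+2\gamma^{1/4}\le\beta+15\gamma^{1/4}.\qquad∎$$

### 4.3 Constructing the Competitor

Put $L=\log(m/r)$. The least squares solution $Px$ has the covariance required in (5), but its entries can be of order $\alpha\sqrt L$. We add a nonlinear term that concentrates each entry on a rare event. This reduces the first moment by a factor of about $\sqrt{2L}$, which is the source of the constant 2.

**Lemma 4.3.** Let $0<\lambda\le1/16$, $\gamma=(\lambda/60)^4$ and $\mu\ge1$. Suppose that $r\ge\mu^{12}\log^{18}m$ and that $m/r$ is sufficiently large in terms of $\lambda$. Suppose also that

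$$P_{ii}\le(2-8\lambda)\alpha L,\qquad|P_{ij}|\le\mu\alpha\sqrt{L/r}\ \ (i\ne j),\qquad\|Pd\|_2\le\tfrac12\sqrt\gamma\,\|d\|_2$$

for all $\delta m$-sparse $d$. Then there is a random vector $z$ that satisfies (5) with $\beta=1-\lambda/2$, and for which $Pz=Px$ with probability at least $1-2m^{-6}$.

*Proof.* Here $o(1)$ denotes a quantity that tends to zero as $m/r\to\infty$ with $\lambda$ fixed, uniformly in the other data. Put

$$\sigma^2=(2-7\lambda)\alpha^2L,\qquad\tau^2=(2-3\lambda)L,\qquad\eta=5\mu^2\sqrt{\log m/r}.$$

Then $\sigma/\tau\le(1-\lambda)\alpha$. Both $\eta\log^2m$ and $\tau\mu/\sqrt r$ are $o(1)$.

*Step 1: a good event.* Let $R=\{i_1,\dots,i_r\}$. For $i\notin R$ put $\xi_{it}=P_{i,i_t}/\sigma$, so that $|\xi_{it}|\le\mu/\sqrt r$. Let $\mathcal E$ be the event that, for all distinct $i,j\notin R$,

$$\sum_t\xi_{it}^2\le1,\qquad\Big|\sum_t\xi_{it}\xi_{jt}\Big|\le\eta. \tag{11}$$

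Let $P^\circ$ be $P$ with its diagonal set to zero, and consider $\sum_tP^\circ_{i,i_t}P^\circ_{j,i_t}$. Since $P^2=P$, its mean is at most $\alpha P_{ii}$ if $i=j$, and equals $\alpha P_{ij}(1-P_{ii}-P_{jj})$ otherwise. Each summand has modulus at most $\mu^2\alpha^2L/r$.

By Hoeffding's inequality [16], the sum deviates from its mean by more than $4\mu^2\alpha^2L\sqrt{\log m/r}$ with probability at most $2m^{-8}$. A union bound gives $\Pr(\mathcal E)\ge1-2m^{-6}$.

*Step 2: definition of $z$.* Fix indices in $\mathcal E$. Let $u$ be a centered Gaussian variable of variance $1-\lambda$, and put $c_l=\mathbb E(\tau+\mathrm iu)^l$. These numbers are real, with $c_0=1$ and $c_1=\tau$. Write $\mathrm{sym}_l$ for the elementary symmetric polynomial of degree $l$. For $i\notin R$ define

$$\psi_i(s)=\mathbb E_u\prod_{t=1}^r\big(1+(\tau+\mathrm iu)\xi_{it}s_t\big)=\sum_{l\ge0}c_l\,\mathrm{sym}_l\big((\xi_{it}s_t)_t\big).$$

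Let $w_i$ be $\sigma/\tau$ times the sum of the terms with odd $l\ge3$. The term with $l=1$ equals $(\tau/\sigma)(Px)_i$, so

$$(Px)_i+w_i=\frac\sigma\tau\cdot\frac{\psi_i(s)-\psi_i(-s)}2. \tag{12}$$

Put $w_i=0$ for $i\in R$. Define

$$z=Px+(I-P)w\ \text{ on }\mathcal E,\qquad z=0\ \text{ otherwise}.$$

Clearly $Pz=Px$ on $\mathcal E$.

*Step 3: $\mathbb E_s|\psi_i|\le1+o(1)$.* Factor $\psi_i=f\cdot g$, where

$$f=\prod_t(1+\tau\xi_{it}s_t),\qquad g=\mathbb E_u\prod_t(1+\mathrm iu\zeta_t),\qquad\zeta_t=\frac{\xi_{it}s_t}{1+\tau\xi_{it}s_t}.$$

Here $f>0$, $g$ is real, and $\mathbb E_sf=\mathbb E_s\psi_i=1$. It therefore suffices to show that $g\ge-o(1)$ for every $s$.

We have $V:=\sum_t\zeta_t^2\le1+\lambda/2$ and $\max_t|\zeta_t|=o(1)$. For real $a$,

$$|1+\mathrm ia|\le e^{a^2/2},\qquad|1+\mathrm ia-e^{\mathrm ia+a^2/2}|\le C|a|^3e^{a^2/2}.$$

Replacing the factors one at a time gives

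$$\Big|g-\mathbb E_u\,e^{\mathrm iu\sum_t\zeta_t+u^2V/2}\Big|\le C\sum_t|\zeta_t|^3\;\mathbb E\big[|u|^3e^{u^2V/2}\big]=o(1),$$

because $(1-\lambda)V\le1-\lambda/2$. The subtracted expectation is the Fourier transform of a centered Gaussian function, so it is positive. This proves the claim.

*Step 4: the covariance of $w$.* The monomials in $s$ are orthonormal. Hence, for $i,j\notin R$,

$$\mathbb E_s\,w_iw_j=\frac{\sigma^2}{\tau^2}\sum_{l\ge3\text{ odd}}c_l^2\,\mathrm{sym}_l(b),\qquad b_t=\xi_{it}\xi_{jt}. \tag{13}$$

By (11), $\|b\|_1\le1$, and so $|\mathrm{sym}_l(b)|\le1/l!$.

Let $u'$ be an independent copy of $u$, and let $0<\rho<1/(1-\lambda)$. Integration in the independent variables $(u\pm u')/\sqrt2$ gives

$$\sum_l\frac{\rho^lc_l^2}{l!}=\mathbb E\,e^{\rho(\tau+\mathrm iu)(\tau+\mathrm iu')}=\frac{1}{\sqrt{1-\rho^2(1-\lambda)^2}}\exp\Big(\frac{\rho\tau^2}{1+\rho(1-\lambda)}\Big). \tag{14}$$

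At $\rho=1$ this is at most $\lambda^{-1/2}\alpha^{\lambda-1}$. The diagonal entries in (13) are therefore at most $\lambda^{-1/2}\alpha^{1+\lambda}$.

Now let $i\ne j$. At $\rho=1+\lambda$, expression (14) is at most $m^2/\lambda$. So the terms with $l>\log^2m$ contribute at most $m^{-3}$ to the sum in (13), once $m$ is large.

For the remaining terms, we use $|\sum_tb_t|\le\eta$ and $\|b\|_2\le\mu/\sqrt r\le\eta$. For complex $a$ with $|a|=1/\eta$,

$$\Big|\prod_t(1+ab_t)\Big|\le\exp\Big(\mathrm{Re}(a)\sum_tb_t+\tfrac12|a|^2\|b\|_2^2\Big)\le e^{3/2}.$$

Cauchy's estimate gives $|\mathrm{sym}_l(b)|\le5\eta^l$. By Minkowski's inequality, $c_l^2\le(\tau+\sqrt l)^{2l}\le(3\log^2m)^l$ for $l\le\log^2m$. The sum in (13) is thus $O(\eta^3\log^6m+m^{-3})$.

Since $r\eta^3\log^6m=O(\log^{-3/2}m)$, Gershgorin's theorem yields

$$\|\mathbb E_s\,ww^T\|\le\omega\alpha,\qquad\omega=\lambda^{-1/2}\alpha^\lambda+O(\log^{-3/2}m). \tag{15}$$

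In particular, $\omega L=o(1)$.

*Step 5: verification of (5).* We bound $\mathbb E|z_i|$ by three terms.

- On $\mathcal E\cap\{i\notin R\}$, the quantity $(Px)_i+w_i$ contributes at most $(1-\lambda+o(1))\alpha$, by (12) and Step 3.
- On $\{i\in R\}$, it contributes at most $(\Pr(i\in R)\,\mathbb E(Px)_i^2)^{1/2}\le\alpha\sqrt{P_{ii}}=o(\alpha)$.
- By (15), $(Pw)_i$ contributes at most $\sqrt{\omega\alpha P_{ii}}\le\alpha\sqrt{2\omega L}=o(\alpha)$.

Hence $\mathbb E|z_i|\le(1-\lambda/2)\alpha$. Finally, for $\delta m$-sparse $d$,

$$(\mathbb E|\langle d,z\rangle|^2)^{1/2}\le\sqrt\alpha\,\|Pd\|_2+\sqrt{\omega\alpha}\,\|d\|_2\le\sqrt{\gamma\alpha}\,\|d\|_2.\qquad∎$$

### 4.4 Proof of Theorem 3.1

We take $C_\varepsilon$ large, which also makes $m$ and $r$ large. By (C1), $K\ne\{0\}$. Put

$$r_0=\lfloor\varepsilon r/4\rfloor\ge\varepsilon r/5,\qquad r_1=r-r_0,\qquad\lambda=\varepsilon/16.$$

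We have $(2-\varepsilon/2)(1-\varepsilon/4)\ge2-\varepsilon$ and $10^{-7}\varepsilon^2\le\frac12(\lambda/60)^2$. So (C1)–(C3) imply the hypotheses of Lemma 4.3, with $r_1$ and $2\mu$ in place of $r$ and $\mu$. Let $x$, $R$ and $z$ be as in that lemma.

Let $S_0$ consist of $r_0$ further independent uniform indices. A row with more than $\delta m$ nonzero entries vanishes on $S_0$ with probability at most $e^{-\delta r_0}$. Since $qe^{-\delta r_0}\le1/2$, with probability at least $1/2$ no such row vanishes on $S_0$. Fix such an $S_0$. The seminorm $N_0$ of Lemma 4.1 then has $\delta m$-sparse rows.

Let $\pi$ be the probability, over $R$, that $S_0\cup R$ is not recovered. If $N_0\equiv0$, part 2 of Lemma 4.1 gives $\pi\ge1/m$.

Otherwise put $F=\mathbb EN_0(x)$. Conditioning on the first term of (4) and using Jensen's inequality gives $F\ge\max_iN_0(e_i)/m>0$. Hence $N_0(x)\le m^2F$ always.

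If $S_0\cup R$ is recovered and $Pz=Px$, then $N_0(x)\le N_0(z)$ by Lemma 4.1. Lemmas 4.2 and 4.3 give $\mathbb EN_0(z)\le(1-\lambda/4)F$. Therefore

$$F\le(1-\lambda/4)F+m^2F\,(\pi+2m^{-6}).$$

In both cases, $\pi\ge2m^{-3}$ for large $m$.

Averaging over $S_0$, the set $S_0\cup R$ is not recovered with probability at least $m^{-3}$. It has at most $r$ elements and a permutation-invariant law. Extending it at random to size $r$ gives a uniform support, and a superset of an unrecovered support is unrecovered. ∎

### 4.5 Proof of Theorem 3.2

*Part 1.* Enlarging $\Omega$ preserves recovery, so we may assume $n=\lfloor(2-\varepsilon)r\log(m/r)\rfloor$. The projection $P$ is uniformly distributed. For a fixed unit vector $v$ and $0<t<1$, it satisfies [17]

$$\Pr\big(|v^TPv-n/m|>tn/m\big)\le2e^{-cnt^2}.$$

Apply this with $t=C\sqrt{\log m/n}$ to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. With probability at least $1-m^{-2}$,

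$$\max_{i,j}\big|(P-\tfrac nmI)_{ij}\big|\le C\sqrt{n\log m}/m. \tag{16}$$

This gives (C1) with $\varepsilon/2$, and (C2) with $\mu=O(\sqrt{\log m})$. In particular, $\mu^{12}\log^{19}m\le r$.

For (C3), realize $P$ as the projection onto the row space of a standard Gaussian $n\times m$ matrix $G$. Then $\|Pd\|_2\le\|Gd\|_2/\sigma_{\min}(G)$. The standard singular value bounds [18, Ch. 9] give $\sigma_{\min}(G)\ge\sqrt m/2$ outside probability $e^{-cm}$. For a fixed column set $\Lambda$, they give

$$\|G_\Lambda\|\le\sqrt n+\sqrt{|\Lambda|}+t$$

outside probability $e^{-t^2/2}$.

Take $t=2\sqrt{\delta m\log(e/\delta)}$ and a union bound over the sets of size $\lfloor\delta m\rfloor$. Outside probability $e^{-cm}+e^{-\delta m}$, every $\delta m$-sparse $d$ obeys

$$\|Pd\|_2\le2\big(\sqrt{n/m}+3\sqrt{\delta\log(e/\delta)}\big)\|d\|_2.$$

So (C3) holds with $\varepsilon/2$ and some $\delta$ depending only on $\varepsilon$. Theorem 3.1 applies.

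*Part 2.* This is the classical upper bound. By (2) with $D=I$, program (1) becomes $\ell_1$ minimization. By [5, Cor. 3.3 and Prop. 3.10], a fixed $r$-sparse vector fails with probability at most

$$\exp\Big(-\tfrac12\Big(\frac n{\sqrt{n+1}}-\sqrt{2r\log(m/r)+5r/4}\Big)^2\Big),$$

provided that the inner difference is positive. For large $C_\varepsilon$, this is at most $2^{-r}e^{-2r}$.

If all $2^r$ sign vectors on $S$ are recovered, then $\|a_S\|_1<\|a_{S^c}\|_1$ for every nonzero $a\in K$, and so $S$ is recovered. The expected failing fraction is thus at most $e^{-2r}$. By Markov's inequality, it exceeds $e^{-r}$ with probability at most $e^{-r}$.

*Part 3.* Almost surely $K$ contains no nonzero $2r$-sparse vector. So there is a finite $\kappa$ with $\|v\|_2\le\kappa\|Pv\|_2$ for all $2r$-sparse $v$. For $|S|=r$, decompose every $x$ uniquely as

$$x=v+L_Sx+Q_Sx,\qquad v\in\mathbb R^S,\quad L_Sx\in K,\quad Q_Sx\perp\mathbb R^S+K.$$

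If $x$ is $r$-sparse, then $x-v$ is $2r$-sparse and $P(x-v)=PQ_Sx$. Hence $\|L_Sx\|_2\le(\kappa+1)\|Q_Sx\|_2$.

Let $J=m\binom mr$. Choose $g_1,\dots,g_J\in\mathbb R^m$ so that any $m$ of them form a basis. Scale them up so that, for every $w$, fewer than $m$ indices satisfy $|\langle g_j,w\rangle|<(\kappa+1)\|w\|_2$. Define

$$N_S(x)=\sum_{i=1}^m\sum_{j=1}^J\max\big(|(L_Sx)_i|,\,|\langle g_j,Q_Sx\rangle|\big),\qquad N=\sum_{|S|=r}N_S.$$

Let $x$ be $r$-sparse and $0\ne a\in K$. Then $L_Sa=a$ and $Q_Sa=0$. For all but at most $m$ indices $j$, the maximum at $x$ is attained by the second argument, and adding $a$ cannot decrease it. Thus

$$N_S(x+a)-N_S(x)\ge-m\|a\|_1\quad\text{for every }S.$$

If $S\supset\mathrm{supp}(x)$, the difference equals $J\|a\|_1$. Summing over $S$ gives $N(x+a)>N(x)$.

Since $2\max(|a|,|b|)=|a+b|+|a-b|$ for real numbers, $N(x)=\|Dx\|_1$ for a real $D$ with $2m^2\binom mr^2$ rows. Formula (2) supplies $A$. ∎

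### 4.6 Proof of Theorem 3.3

Extend $\Omega$ at random to size $n=\lfloor(2-\varepsilon)r\log(m/r)\rfloor$. We have $P_{ij}=\sum_{t\in\Omega}B_{it}B_{jt}$ and $\mathbb EP=(n/m)I$, and the summands have modulus at most $2/m$. Hoeffding's inequality for sampling without replacement [16] gives (16) with probability at least $1-m^{-2}$. Conditions (C1) and (C2) follow as before.

We use the restricted isometry theorem for random rows of a bounded orthogonal matrix [18, Ch. 12]. With $s=\lfloor cn/\log^4m\rfloor$, it implies that, with probability at least $1-m^{-2}$,

$$\|Pd\|_2^2\le2(n/m)\|d\|_2^2\quad\text{for all $s$-sparse }d.$$

Split a $\delta m$-sparse vector into at most $1+\delta m/s$ disjoint pieces of this kind. The Cauchy–Schwarz inequality gives

$$\|Pd\|_2^2\le(2n/m+C\delta\log^4m)\|d\|_2^2.$$

So (C3) holds when $\delta$ is a small multiple of $1/\log^4m$, the multiple depending only on $\varepsilon$. Apply Theorem 3.1 with $\varepsilon/2$. ∎

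### 4.7 Proof of Theorem 3.4

Put $r'=\lfloor r/2\rfloor$, $h'=\lfloor r/16\rfloor$, $b=16r'$ and $h=16h'$. Let $Y\in\mathbb R^{b\times h}$ be block diagonal, with 16 independent standard Gaussian blocks of size $r'\times h'$. Let $G\in\mathbb R^{b\times h}$ be an independent standard Gaussian matrix. Write $Y_l$ and $G_l$ for the $l$-th groups of $h'$ columns, and $d^{(l)}$ for the $l$-th group of $r'$ entries of $d$.

The Gaussian singular value bounds and a union bound give absolute constants $c_1,c_2,C_1$ such that, with probability at least $3/4$,

$$\|Y\|,\|G\|\le C_1\sqrt r,\qquad\|Y_l^Td\|_2\ge c_2\sqrt r\,\|d^{(l)}\|_2 \tag{17}$$

for all $l$ and all $c_1r$-sparse $d$. Put $\eta=\min(1,c_2/(100C_1))$, and let $K$ be the range of $Y+\eta G$, viewed inside $\mathbb R^b\subset\mathbb R^m$.

*Part 1.* Fix a unit vector $v$ and a set $T\subset[b]$ of size $2r$. Given $Y$, the restriction of $(Y+\eta G)v$ to $[b]\setminus T$ is Gaussian with covariance $\eta^2I$, in dimension at least $5r$. Its norm is at most $2t\sqrt r$ with probability at most $(Ct/\eta)^{5r}$.

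Take a union bound over at most $2^{8r}$ sets $T$ and a $t/(2C_1)$-net of the sphere, of size at most $(C/t)^r$. For a small absolute $t$, there is a realization satisfying (17) in which all these row submatrices have least singular value at least $t\sqrt r$.

For this realization, $\dim K=h$, and every $a\in K$ is at distance at least $c\|a\|_2$ from the $2r$-sparse vectors. Taking $a=x-Px$ gives $\|x\|_2\le(1+1/c)\|Px\|_2$ for $2r$-sparse $x$. Choose any orthogonal $B$ whose last $h$ columns span $K$.

*Part 2.* Suppose that $N$ recovers all supports of size $r$ and has width $q<\exp(c_1r/16)$. Restrict $N$ to $\mathbb R^b$. By drawing $r'$ random indices, we find a set $S_0\subset[b]$ of size at most $r'$ that meets every row with more than $c_1r$ nonzero entries. Lemma 4.1 gives $N_0\not\equiv0$ with $c_1r$-sparse rows $d_j$. Let $\Phi_0$ be the associated function from Section 2.2.

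For a standard Gaussian $g\in\mathbb R^{h'}$, the vector $Y_lg$ is $r'$-sparse and differs from $-\eta G_lg$ by an element of $K$. Hence $N_0(Y_lg)\le\eta N_0(G_lg)$.

A complex linear form in $g$ has first absolute moment at least $1/\sqrt3$ times its $L^2$ norm. So (3) and (17) give

$$\frac{c_2}{\sqrt3}\,\Phi_0\big((\|d_j^{(l)}\|_2)_j\big)\le\eta C_1\,\Phi_0\big((\|d_j\|_2)_j\big).$$

Sum over the 16 values of $l$, and use $\sum_l\|d_j^{(l)}\|_2\ge\|d_j\|_2$. Since $16\eta C_1<c_2/\sqrt3$, we get $\Phi_0((\|d_j\|_2)_j)=0$. By monotonicity $N_0\equiv0$, a contradiction. ∎

## 5 Conclusion

We studied how far overcompleteness can reduce the number of observations that LbCNNM needs for exact recovery. For a generic basis, sparsity $\log^{26}m\le r=o(m)$, and a failing fraction below $m^{-3}$, the $\ell_1$ threshold $2r\log(m/r)$ remains optimal for all widths up to $\exp(o(r))$. This holds even when the transformation is fitted to the basis and the sampling set. Exponential width does reach $2r$ observations, and for some well-conditioned forecasting problems it is necessary even when almost the whole series is observed. In these settings, a polynomial-size model of this kind can improve only by using information about the target's support or amplitudes, or by relaxing the recovery guarantee.
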